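# Exploring in a Small World: Optimal Options for ε-Greedy Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chaganty, Gaur and Ravindran proposed giving a learning agent one long-range option per state. They stated that on a lattice with $n$ states, an $\epsilon$-greedy agent whose objective approximates the distance to the goal then needs $O(\log^2 n)$ decisions. We show that, with the best choice of options, the answer is $\Theta(\log n\log\log n)$. The upper bound holds on every graph of bounded doubling dimension and for every exploration rate in $(0,1)$. One deterministic set of options serves all goals and all constant distortions, even if the objective has deep local optima and changes adversarially at each step. The lower bound holds on every such graph, for every choice of one option per state. New options are necessary: with standard $\epsilon$-greedy exploration, Kleinberg's distribution requires polynomially many decisions.

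**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning; G.2.2 [**Discrete Mathematics**]: Graph Theory

**General Terms**

Algorithms, Theory

**Keywords**

reinforcement learning, options, exploration, greedy routing, doubling dimension

## 1. INTRODUCTION

A reinforcement learning agent in a large domain may make very many decisions before it reaches a goal. Options [21] reduce this number by packaging a long sequence of actions as one decision. Each option is also one more alternative to evaluate, so it is natural to ask how much a single option per state can achieve.

Chaganty, Gaur and Ravindran [4] approached this question through small world networks. Kleinberg [16] had shown that one random link per node lets greedy routing cross a lattice in $O(\log^2 n)$ steps. The main theorem of [4] states the same bound for an agent that is only $\epsilon$-greedy, and whose objective tracks distance only up to constant factors and additive errors.

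Routing with exact distances and no exploration is well studied. Kleinberg's bound is tight [18], even among all uniform isotropic link distributions [5]. Polylogarithmic bounds extend to graphs of bounded growth [6] and to doubling metrics [20], and a variant of greedy routing takes $n^{o(1)}$ steps on any graph [10]. Deterministic links give $O(\log n)$ on paths, trees and grids [9], as do highways of constant average degree on graphs of fixed growth [12]. Inexact guidance has been studied for algorithms with memory. Roos and Strufe [19] escape local optima by marking nodes and backtracking. The algorithms of [3, 15] search with approximate distances or comparisons, and choose freely where to look next.

Two difficulties keep these results from applying to an $\epsilon$-greedy agent. (i) The agent has no memory, while a constant-factor error permits local optima at every scale. (ii) Exploration selects options too, so a constant fraction of the steps may throw the agent far from its goal. The non-greedy step is left unspecified in [4], whose proof assumes that progress is never undone. We show that with the usual uniform exploration, Kleinberg's links lead to $n^{\Omega(1)}$ decisions. We know of no earlier proof of a polylogarithmic bound for this agent, for any choice of one option per state.

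We construct options with which the agent needs $O(\log n\log\log n)$ decisions on any doubling graph. We also prove that no options do better, so the $O(\log n)$ bounds for exact routing cannot extend to this setting. The construction uses the agent's position as the memory of a search program, and uses exploration to drive that program past local optima.

Several ingredients are borrowed. Descending through nets is standard in proximity search [17], and appears with inexact information in [3, 15]. Selecting by a round-robin tournament under imprecise comparisons comes from Ajtai et al. [1]. Treating greedy steps as the moves of a controller follows Azar et al. [2]. Our nested error recovery is in the spirit of Gács [11]. The lower bound is related to those for noisy queries [7, 8, 13].

Section 2 defines the agent, and Section 3 states the main theorem. Section 4 builds the options. Section 5 proves the lower bounds, and Section 6 discusses what remains open. Appendix A analyses the construction.

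## 2. BACKGROUND

Let $G=(V,E)$ be a connected undirected state graph with $n$ vertices, distance $d$ and diameter $D\ge4$. We write $B(v,R)$ for a closed ball, and $\log$ for the binary logarithm. The graph is *$\lambda$-doubling* if every ball is covered by $\lambda$ balls of half its radius. In that case $\deg v+1\le\lambda$ for all $v$, and $\log D=\Theta(\log n)$ for fixed $\lambda$. Lattices of fixed dimension are doubling.

As in [4], each state $u$ has one path option, which ends at a state $L(u)$. We call it the *link* of $u$. The *moves* at $u$ are its $\deg u$ edges and its link. Each move counts as one decision, or *step*.

The agent seeks a goal $t$ using a function $f$ that satisfies, for all $u$,

$$\kappa_1d(u,t)-c_1\le f(t)-f(u)\le\kappa_2d(u,t)+c_2, \tag{1}$$

where $\kappa_1>0$ and $c_1,c_2\ge0$. The theorem of [4] assumes such inequalities for all pairs of states. We need them only relative to $t$, and in fact we use only the following consequence.

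*Definition 1.* An *advice rule* names a move at each step, as an arbitrary function of the history. It is *$\kappa$-sound*, for $\kappa\ge1$, if the endpoint $v$ of the named move satisfies $d(v,t)\le\kappa(d(v',t)+1)$ for the endpoint $v'$ of every available move.

Under (1), choosing an endpoint of largest $f$ is $\kappa$-sound with $\kappa=\max\{1,\kappa_2/\kappa_1,(c_1+c_2)/\kappa_1\}$. This stays true if $f$ changes between steps.

*Definition 2.* At each step the *$\epsilon$-greedy agent* follows the advice with probability $\delta=1-\epsilon$. Otherwise it explores, taking a uniformly random move. We write $T$ for the number of steps until it first visits $t$. For the analysis, we let the walk continue afterwards.

Put $a=\epsilon/\lambda$. Given any history, each move has probability at least $a$. Hence $\mathrm E[T]\le Da^{-D}$, whatever the links are.

*Example 1.* On a square grid, let $f(u)=-\xi_u\,d(u,t)$, with arbitrary $\xi_u\in[1,2]$. This satisfies (1). Yet around a state at distance $x$ from the goal, $f$ can order a ball of radius $x/4$ in any way at all. In particular, it can imitate a goal there.

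## 3. OPTIONS THAT TOLERATE EXPLORATION

THEOREM 1. *Let $G$ be $\lambda$-doubling and let $0<\epsilon<1$. There is a deterministic assignment of one link per state, depending only on $G$, $\lambda$ and $\epsilon$, with the following property. For every start, every goal, every $\kappa$ and every $\kappa$-sound advice rule, the $\epsilon$-greedy agent satisfies*

$$\mathrm E[T]\le C(\lambda,\epsilon,\kappa)\,\log D\,\log\log D .$$

The links are defined in Section 4, and the proof is in Appendix A. The idea is as follows. Small balls, called hubs, represent the states of a program. The link by which the agent leaves a hub is a noisy comparison of two locations. With $O(\log\log D)$ comparisons, the program halves the radius of a ball that contains the goal.

Each hub is surrounded by a zone whose links bring a straying agent back. The goal may lie in such a zone, so zones must contain smaller hubs, and these can capture a straying agent. Most of the proof goes into showing that a captured agent is soon returned.

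The next lemma connects the theorem to value functions, including rough estimates of them.

LEMMA 1. *Consider an MDP on $V$ in which every transition stays put or follows an edge of $G$, and any chosen neighbour can be reached in one action with probability at least $p>0$. Let $V^*(u)$ be the maximum of $\mathrm E[\gamma^{N}]$ over policies, where $0<\gamma<1$ and $N$ is the number of actions used to reach $t$ from $u$. If $\beta\ge1$ and*

$$\beta^{-1}(V^*)^{\beta}\le\hat V\le\beta\,(V^*)^{1/\beta},$$

*then $f=\ln\hat V$ satisfies (1), with constants depending only on $p,\gamma,\beta$.*

PROOF. Every policy uses at least $d(u,t)$ actions. Following a shortest path uses exactly that many with probability at least $p^{d(u,t)}$. So $(p\gamma)^{d(u,t)}\le V^*(u)\le\gamma^{d(u,t)}$. Taking logarithms gives (1) with $\kappa_1=\beta^{-1}\ln\frac1\gamma$, $\kappa_2=\beta\ln\frac1{p\gamma}$ and $c_1=c_2=2\ln\beta$. □

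Theorem 1 therefore applies to an agent that ranks endpoints by $\hat V$, even while $\hat V$ is being updated within these bounds.

## 4. OPTIONS FROM THE STATE GRAPH

### 4.1 A Noisy Comparison

Let $\rho$ be the least positive integer with $(1-a)^\rho\le\delta^3/4$, and let $Q=\lceil16/\delta^3\rceil$. Call $c$ a *peak* if no vertex of $B(c,\rho)$ has larger degree. Repeatedly moving to a vertex of larger degree shows that every vertex is within $\lambda\rho$ of a peak.

LEMMA 2. *Each peak $c$ has a threshold $\theta(c)\in[0,1]\cap Q^{-1}\mathbb Z$, independent of the links and the advice, with the following property. Start the agent at $c$, and stop it when it first takes a link or leaves $B(c,\rho)$. Let $\mathcal A$ be the event that it stops by taking the link of $c$. Let $\mathcal O$ be the event that it stops by leaving along an edge.*

1. *If the advice at $c$ is always the link, then $\Pr(\mathcal A)\ge\theta(c)+1/Q$.*
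2. *If the advice at $c$ is never the link, then $\Pr(\mathcal A\cup\mathcal O)\le\theta(c)-1/Q$.*

PROOF. Put $a_w=\epsilon/(\deg w+1)$, so that $a_w\ge a_c$ on the ball. Consider the first step that is advised, takes a link, or leaves the ball. Let $g_w$ be the expected number of steps made from $w$, up to and including that one. These numbers depend on neither the advice nor the links.

The step in question is an advised step from $w$ with probability $\delta g_w$. It is an exploratory use of the link of $w$ with probability $a_wg_w$. Therefore $(a_c+\delta)\sum_wg_w\le1$. Set $q=(a_c+\delta)g_c\in[\delta,1]$. In case 1, $\Pr(\mathcal A)\ge q$.

Let $p$ be the supremum of $\Pr(\mathcal A)$ over all rules that never name the link at $c$. From $w\ne c$, the event $\mathcal A$ requires avoiding the link of $w$ and later returning to $c$. Its probability is thus at most $(1-a_c)p$. Conditioning on the step above,

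$$p\le a_cg_c+\delta g_c(1-a_c)p+\delta p\sum_{w\ne c}g_w\le a_cg_c(1-\delta p)+\frac{\delta p}{a_c+\delta}.$$

This rearranges to $p\le q(1-\delta p)$. Hence $p\le q/(1+\delta q)\le q-\delta^3/2$.

Also $\Pr(\mathcal O)\le(1-a)^\rho\le\delta^3/4$. In case 2, therefore, $\Pr(\mathcal A\cup\mathcal O)\le q-4/Q$. Take for $\theta(c)$ a multiple of $1/Q$ in $[q-2/Q,\,q-1/Q]$. □

### 4.2 The Search Programs

**Levels and tiers.** Put $J=\lfloor\log D\rfloor-1$ and $b_k=2^{2^k}$. Define $K$ by $b_{K+1}\le J<b_{K+2}$. Let $k_0$ be a sufficiently large constant depending on $\lambda$ and $\epsilon$, and put $b=b_{k_0}$. Numerical inequalities below are asserted for large $k_0$. If $J<b_{k_0+1}$, then $D$ is bounded and any links will do. So assume $K\ge k_0$.

The *levels* are the integers in $[b,J]$. For $k_0\le k<K$, *tier* $k$ consists of the levels in $[b_k,b_{k+1})$. Tier $K$ consists of those in $[b_K,J]$. A level $\ell$ of tier $k$ satisfies $k\le\log\log\ell$ and $\ell<b_k^4$.

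Choose sets $N_J\subseteq\dots\subseteq N_b$, where $N_\ell$ is maximal with pairwise distances at least $2^\ell$. Every vertex is at distance less than $2^\ell$ from $N_\ell$. Since $2^\ell\le D/2$, every vertex starts a shortest path of length $2^\ell$.

**Hubs.** A *hub* has a level $\ell$, an *anchor* in $N_\ell$, and two *exits*, A and B. Each exit leads to another hub or is an *abort*. In Section 4.3, each hub $h$ receives a peak $c_h$ as its *centre*. That step uses only levels and anchors, so the exits may depend on the centres.

There is one program for each integer $W\ge4$, which acts as a guess of the distortion. A program consists of stages and gates.

**Stages.** For $z\in N_\ell$, stage $(W,\ell,z)$ has the candidate set $N_\ell\cap B(z,(W+1)2^\ell)$. The number of candidates is at least two, and is bounded in terms of $\lambda$ and $W$. The stage holds one *duel* for each pair of candidates, in a fixed order and with a fixed orientation $(x,y)$. A duel consists of $m_\ell=\lceil Q^2\ln\ell\rceil$ trials.

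A *configuration* records the results of the finished duels, the number $i<m_\ell$ of trials finished in the current duel $(x,y)$, and a score $S\in Q^{-1}\mathbb Z\cap[-i,i]$. Each configuration has two hubs of level $\ell$: a *test hub* $h$ anchored at $x$, and a *relay* anchored at $y$.

- Exit A of $h$ leads to the relay. Both exits of the relay finish the trial with score $S+1-\theta(c_h)$.
- Exit B of $h$ finishes the trial with score $S-\theta(c_h)$.

An exit that finishes a trial leads to the test hub of the resulting configuration. After $m_\ell$ trials, $y$ wins the duel if the score is positive, and $x$ wins otherwise.

After the last duel, the *output* is a candidate $z'$ with the most wins, with ties broken in a fixed way. The exit then leads to the first hub of gate $(W,\ell,z')$, if that gate exists. Otherwise it leads to the first hub of stage $(W,\ell-1,z')$.

Fix integers $\Lambda(W)\ge W$, increasing in $W$ and depending only on $W,\lambda,\epsilon$, such that:

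- a pass through one stage of level $\ell$ visits at most $\Lambda(W)\log\ell$ hubs;
- the level-$\ell$ stages of program $W$ anchor at most $\Lambda(W)\log^2\ell$ hubs at any one point.

Take $k_0\ge\Lambda(4)$. We *install* program $W$, for all $z$, at every level of the tiers $k$ with $k(W):=\max\{k_0,\Lambda(W)\}\le k\le K$. Thus tier $k$ holds at most $k$ programs, each with $W\le\Lambda(W)\le k$.

**Gates.** A gate $(W,\ell,z)$ of length $m$ is a chain of $m$ hubs of level $\ell$, anchored at $z$. Each exit A leads to the next hub of the chain, except that the last is an abort. Each exit B leads to the first hub of stage $(W,\ell-1,z)$, or is an abort if that stage is not installed. At the levels where program $W$ is installed, it has the following gates, for all $z$:

- gates of length $k$ at level $b_k$, for $k<K$;
- gates of length one at level $b_K$, and at the levels of tier $K$ divisible by $\lceil J/\Lambda(W)\rceil$.

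**Selectors.** Fix $z_0\in N_J$. Each installed program $W$ has a *selector* hub of level $J$, anchored at $z_0$. Its exit A leads to the first hub of stage $(W,J,z_0)$. Its exit B leads to selector $W+1$, or agrees with exit A if there is no such selector. The centre of selector 4 is the *root*.

The definitions give three counting facts, for a level $\ell$ of tier $k$.

**(P1)** At most $k^2\log^2\ell+k^2+k\le\log^3\ell$ hubs of level $\ell$ share an anchor.

**(P2)** A path of exits that starts at level $\ell$ and stays in tier $k$ has at most $\ell(k\log\ell+k)+k\le\ell^{3/2}$ hubs. Only gate hubs have exits that abort or leave the tier. From a gate hub, at most $k$ successive A exits produce an abort.

**(P3)** A path of exits in tier $K$ meets a gate hub within $3J\log J$ hubs. Indeed, before a gate it passes at most $K$ selectors and $\lceil J/\Lambda(W)\rceil$ stages.

### 4.3 Placing the Hubs

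Put $\sigma(\ell)=2^\ell/\ell$.

LEMMA 3. *The centres can be chosen as peaks so that the centre of a hub of level $\ell$ is within $2^{\ell+1}$ of its anchor, and the centres of distinct hubs of levels $\ell\le\ell'$ are at distance at least $\sigma(\ell)$.*

PROOF. Place the hubs in order of decreasing level. For a hub of level $\ell$ with anchor $z$, take a shortest path $P$ of length $2^\ell$ from $z$. Any centre within $2\sigma(\ell)$ of $P$ lies in $B(z,2^{\ell+1})$.

At most one centre already in this ball has level at least $\ell+2\log\ell$, because $\sigma(\ell+2\log\ell)>2^{\ell+2}$. For each remaining level $\ell'\ge\ell$, the anchors concerned lie in $N_{\ell'}\cap B(z,2^{\ell'+2})$, which has at most $\lambda^4$ points. By (P1), the ball contains $O(\log^4\ell)$ centres.

Each of them is within $2\sigma(\ell)$ of at most $4\sigma(\ell)+1$ vertices of $P$. Some vertex of $P$ is therefore farther than $2\sigma(\ell)$ from all centres. Choose a peak within $\lambda\rho\le\sigma(\ell)$ of it. □

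The *core* of a hub $h$ is $B(c_h,\rho)$. If $h$ is in tier $k$, its *zone* is $B(c_h,2^{b_k/2})$. The zone of a hub of level $\ell$ has radius at most $\sigma(\ell)/3$, so the zones of one tier are disjoint. The *owner* of a vertex is the hub of lowest tier whose zone contains it, if there is one.

The *destination* of an exit leading to a hub $g$ is $c_g$. For an abort of $h$, consider the hubs in tiers above that of $h$ whose zones contain $c_h$. The destination is the centre of the lowest of these, or the root if there is none. The links are

$$L(v)=\begin{cases}
\text{the destination of exit A of }h,& v=c_h,\\
\text{the destination of exit B of }h,& v\ne c_h\text{ is in the core of }h,\\
c_h,& h\text{ owns }v\text{, and }v\text{ is outside its core},\\
\text{the root},& v\text{ has no owner.}
\end{cases}$$

Put $U_k=2^{b_k/4}$ and $U=U_{k_0}>\rho$. We record two geometric facts. The first also shows that $L$ is well defined.

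**(P4)** Each hub $h$ owns all of $B(c_h,U)$. Indeed, the zone of a lower-tier hub of level $\ell$ is at distance at least $\frac23\sigma(\ell)>U$ from $c_h$.

**(P5)** Follow non-abort exits from a hub $h$ of level $\ell$ and tier $k$, up to and including the first hub of a lower tier. All hubs met have their zones inside $B(c_h,\ell2^\ell)$. Indeed, a stage of level $i$ moves $z$ by at most $(k+1)2^i$, and its centres lie within $(k+3)2^i$ of $z$. Summing gives a radius of at most $(4k+9)2^\ell$.

## 5. LOWER BOUNDS

### 5.1 Arbitrary Options

Theorem 1 is optimal on each graph to which it applies, even for objectives that are fixed and Lipschitz.

THEOREM 2. *Let $G$ have all degrees below $\lambda$, let $0<\epsilon<1$, and let $D$ be large in terms of $\lambda$ and $\epsilon$. Fix a start and any probability distribution on link assignments. There are a goal $t$ and an injective function $f$ with*

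$$\tfrac18d(u,t)\le f(t)-f(u),\qquad |f(u)-f(v)|\le3d(u,v)\qquad\text{for all }u,v,$$

*for which $\mathrm E[T]\ge c(\lambda,\epsilon)\log D\log\log D$, where $c(\lambda,\epsilon)>0$.*

PROOF. We give a random pair $(t,f)$ that is hard for every fixed link assignment. The theorem then follows by averaging.

*A tree of balls.* Put $H=\lfloor\log_{10}D\rfloor-1$ and $M_i=10^{i+1}$. Map the nodes $w$ of a complete binary tree of height $H$ to vertices $p_w$ on a shortest path of length $D$. The top node goes to a middle vertex. The children of a node $w$ of height $i$ go to the two vertices of the path at distance $2M_{i-1}$ from $p_w$.

Let $B_w=B(p_w,M_i)$, except that the top node has $B_w=V$. The balls of the children of $w$ lie in $B(p_w,3M_{i-1})$, and are at distance at least 20 from each other. Let $w(u)$ be the lowest node whose ball contains $u$.

*The objective.* Each internal node has an independent fair bit, which selects a preferred child. The preferred children lead from the top to a leaf, and $t$ is the vertex of that leaf.

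Order $B_w$ recursively. First comes the ball of the preferred child, and then the ball of the other child. Last come the vertices with $w(u)=w$, by increasing distance from $p_w$, with fixed tie-breaking. This gives ranks $0,\dots,n-1$, with $t$ first.

Let $p_i$ and $B_i$ belong to the node of height $i$ on the preferred path. Define

$$g(u)=\begin{cases}d(u,t),&u\in B_0,\\ \max\{M_{i-1},\,2d(u,p_i)-M_i\},&u\in B_i\setminus B_{i-1},\end{cases}$$

and put $f(u)=-g(u)-\operatorname{rank}(u)/n$.

At the preferred node of height $i$, the function $g$ equals $M_{i-1}$ on the ball of the unpreferred child. Hence $g$ is nondecreasing in rank, and $f$ is strictly decreasing in rank.

Both ends of an edge leaving $B_i$ have $g=M_i$. So $g$ is 2-Lipschitz and $f$ is 3-Lipschitz. For $u\in B_i\setminus B_{i-1}$ we have $M_i\le10g(u)$, and so

$$d(u,t)\le\tfrac12\bigl(g(u)+M_i\bigr)+\tfrac29M_i\le8g(u).$$

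Thus $f$ has the stated properties.

*Each step reads one bit.* If one of $w(v),w(v')$ is equal to or an ancestor of the other, the order of $v$ and $v'$ does not depend on the bits. Otherwise it depends only on the bit of their lowest common ancestor.

The neighbours of a vertex $u$ are within distance two of each other, so the best neighbour does not depend on the bits. Comparing it with $L(u)$ involves at most one bit, determined by $u$. We say that a step from $u$ *reads* this bit.

Condition on the first $j$ moves, and let $n_w$ of them read the bit of $w$. The likelihood is a product of factors, each depending on at most one bit. The bits therefore remain independent. Each factor lies in $[a,1]$, so either value of the bit of $w$ has conditional probability at most

$$(1+a^{n_w})^{-1}\le\exp(-a^{n_w}/2).$$

The current vertex is $t$ only if $H$ specified bits take specified values. By convexity, this has conditional probability at most $\exp(-\frac12Ha^{j/H})$.

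For $j\le j_0=\lfloor H\ln H/(2\ln(1/a))\rfloor$, this bound is at most $e^{-\sqrt H/2}$. Hence $\Pr(T\le j_0)\le(j_0+1)e^{-\sqrt H/2}\le\frac12$. □

### 5.2 Kleinberg's Options

PROPOSITION 1. *Fix $r\ge1$ and $0<\epsilon<1$. On the lattice $\{1,\dots,m\}^r$, choose links independently with probabilities $P_r(u,v)\propto d(u,v)^{-r}$. For any $f$ fixed in advance, with fixed tie-breaking, and any start other than $t$, we have $\mathrm E[T]\ge m^{\Omega(1)}$.*

PROOF. All normalising constants are $\Theta(\log m)$. So $\sum_uP_r(u,v)\le C_0$ for all $v$, with $C_0$ depending only on $r$. Call a link *long* if its length is at least $\sqrt m$. For large $m$, each link is long with probability at least a constant $c_0>0$, and each long link has probability at most $m^{-1/2}$.

Reveal each link at the first visit to its source. An *escape* occurs if the revealed link is long and the next step takes it by exploration. At each first visit this has probability at least $q=c_0\epsilon/(2r+1)$. Given the earlier history and an escape, each landing point has probability at most $m^{-1/2}/c_0$.

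An *epoch* runs from such a landing until the next escape. Let $Z$ consist of $t$ and all vertices visited before the epoch. Call the epoch *good* if it avoids $Z$ and visits at most $w$ distinct vertices.

The probability of visiting more than $w$ distinct vertices before meeting $Z$ is at most $(1-q)^w$. If the epoch meets $Z$ sooner, there is a simple path of at most $w$ moves from its start to $Z$, whose other vertices lie outside $Z$. The links of those vertices are independent and unrevealed when the epoch begins. Summing backwards from $Z$, the expected number of such paths is at most

$$|Z|\,\frac{m^{-1/2}}{c_0}\sum_{i=0}^{w}(2r+C_0)^i.$$

Choose $w=\lfloor\beta\ln m\rfloor$, with $\beta>0$ small enough that the sum is at most $m^{1/8}$. During the first $N$ epochs, $|Z|\le2+Nw$ as long as the earlier epochs were good. For $N=\lfloor m^{\beta'}\rfloor$ with $\beta'>0$ small, the probability that any of them is bad is thus at most $\frac12$.

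The first step is an escape with probability at least $q$. Therefore $\Pr(T\ge N)\ge q/2$. □

### 5.3 The Need for Exploration

PROPOSITION 2. *Let $D\ge100$ and $\epsilon=0$. For every link assignment, there are a start, a goal and a function $f$ satisfying (1), with $\kappa_1=1/40$, $\kappa_2=1$ and $c_1=c_2=0$, such that the agent never reaches the goal.*

PROOF. Take adjacent vertices $u,v$ and a shortest path of length $D$. Each of $u,v,L(u),L(v)$ is within $D/20$ of at most $D/10+1$ vertices of the path. So some vertex $t$ is farther than $D/20$ from all four. Put $f=-d(\cdot,t)$, except that $f(u)=f(v)=-D/40$. Started at $u$, the agent never leaves $\{u,v\}$. □

The same example traps an agent whose non-greedy steps leave it where it is.

## 6. CONCLUSIONS AND FUTURE WORK

On every graph of bounded doubling dimension, the best choice of one option per state takes an $\epsilon$-greedy agent satisfying (1) to its goal in $\Theta(\log n\log\log n)$ decisions. Exploration defeats Kleinberg's options, yet no options suffice without it.

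The result is asymptotic, and its constants are very large. It counts decisions, not the primitive actions inside options. Our options need no knowledge of the task or of the distortion, but they do need the graph and the exploration rate. We do not know whether one set of options can serve all exploration rates, or whether comparable options can be learnt from experience as in [4]. Directed state graphs and the best dependence on $\lambda$ and $\kappa$ also remain to be studied.

## APPENDIX

## A. ANALYSIS OF THE OPTIONS

We now prove Theorem 1 for the links of Section 4. Every bound below holds conditionally on any history leading to the stated starting position. Lemmas 4 to 6 hold for arbitrary advice. Soundness is first used in Lemma 7.

*Definition 3.* An *episode* of a hub $h$ of tier $k$ starts at $c_h$. It ends when the agent takes a link from the core of $h$, which is exit A or B. It also ends, with a *leak*, when any other move takes the agent outside $B(c_h,U_k)$.

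A *run* from $h$ is a sequence of consecutive episodes, starting with one of $h$. It ends at the first leak, abort, or exit to a lower tier.

A *$k$-round* is a run if the agent is at the centre of a hub of tier below $k$. Otherwise it is a single step.

### A.1 Hubs Retain the Agent

LEMMA 4. *Let $h$ be in tier $k$, let $v\in B(c_h,U_k)$, and put $x=\max\{U,d(v,c_h)\}$.*

1. *Every move from $v$, other than an exit of $h$, ends within $x\log^3x$ of $c_h$. In particular, it ends in the zone of $h$.*
2. *If $v$ is the centre of a hub $g\ne h$, then $g$ has tier below $k$ and level at most $2\log x$. A run from $g$ stays within $x\log^3x$ of $c_h$.*

PROOF. Note that $U_k\log^3U_k\le2^{b_k/2}$, which is the radius of the zone of $h$. Part 1 is clear for edges and for links to $c_h$. Since $\sigma(b_k)>U_k$, every other centre in $B(c_h,U_k)$ has tier below $k$. It remains to treat a vertex $v$ owned by a hub $g$ of lower tier. Let $\ell$ be the level of $g$.

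The radius of the zone of $g$ is at most $\sigma(\ell)/3\le d(c_g,c_h)/3$. Hence

$$\sigma(\ell)\le d(c_g,c_h)\le\tfrac32x. \tag{2}$$

This gives $\ell\le2\log x$ and $\ell2^\ell\le6x\log^2x$. By (P5), every hub that a run from $g$ can reach without aborting has its zone within $7x\log^2x$ of $c_h$. That zone therefore lies inside the zone of $h$.

An abort of such a hub $g'$ in the tier of $g$ thus leads either to $c_h$, or to the centre of a hub $g''$ of tier below $k$ whose zone contains $c_{g'}$. In the second case, the argument for (2) gives

$$d(c_{g''},c_h)\le\tfrac32d(c_{g'},c_h)\le x\log^3x.$$

The link of $v$ leads to $c_g$ or is an exit of $g$, so part 1 follows.

Part 1 holds for every hub. So each episode of a run from $g$ stays in the zone of its own hub, apart from its final exit. This proves part 2. □

Put $\tau=2/a^2$ and $\eta_k=\exp(-b_k^{1/4})$. Since $\ell<b_k^4$, we have $\eta_k\le\ell^{-2}$ for every level $\ell$ of tier $k$. Call tier $k$ *reliable* if every episode of its hubs has expected length at most $\tau$ and leaks with probability at most $\eta_k$.

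LEMMA 5. *Suppose that all tiers below $k$ are reliable, where $k\le K$.*

1. *A run from a hub of level $\ell$ in a tier below $k$ has expected length at most $\tau\ell^{3/2}$.*
2. *Let $k_0\le j\le k$, and divide the walk from any vertex into $k$-rounds. With probability at least $\pi_j=a^\rho(a^j/2)^j$, after at most $\rho+j$ rounds the agent is at a centre of tier at least $j$.*

PROOF. Part 1 follows from (P2). Also by (P2), a run in tier $i<k$ reaches a gate hub without leaking with probability at least $1-\ell^{3/2}\eta_i\ge\frac12$. From there, at most $i$ consecutive links produce an abort. So the run ends in an abort with probability at least $a^i/2$.

From any vertex, some sequence of at most $\rho$ moves leads to a centre. In a core, walk to its centre, and elsewhere take the link. Each abort of a hub of tier below $K$ then leads to a centre of strictly higher tier. At most $j$ aborts are needed, which proves part 2. □

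LEMMA 6. *Every tier is reliable.*

PROOF. We use induction on the tier $k$. Let $h$ be a hub of tier $k$. Split its episode into *excursions* at the visits to $c_h$. At each such visit, the next step ends the episode with probability at least $a$. So the expected number of excursions is at most $1/a$.

The *inner part* of an excursion lasts until the excursion ends or leaves $B(c_h,U)$. By (P4), every link in this ball ends the excursion. The inner part therefore has expected length at most $1/a$. It leaves the ball along an edge with probability at most $(1-a)^U$.

If $k=k_0$, leaving along an edge is a leak. The episode then has expected length at most $1/a^2$, and leaks with probability at most $(1-a)^U/a\le\eta_{k_0}$.

Let $k>k_0$. The rest of the excursion, if there is any, is its *outer part*. It starts at distance $U+1$ from $c_h$. Divide the walk from there into $k$-rounds.

*Distance grows slowly.* Suppose that round $i\ge1$ begins before the excursion ends. We claim that throughout this round the position $v$ satisfies

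$$d(v,c_h)\le2^{(b+i)^{3/2}}. \tag{3}$$

The starting point satisfies (3) with $i=0$. By Lemma 4, a round turns a distance bound $x\ge U$ into at most $x\log^3x$. The claim follows by induction, since

$$(b+i)^{3/2}+\tfrac92\log(b+i)\le(b+i+1)^{3/2}.$$

*The excursion ends soon.* Fix an integer $N\ge b$, and put $j=\min\{k,\lceil\log\log N\rceil+2\}$. Suppose that after at most $N$ rounds the excursion has not ended and the agent is at a centre. That centre is not $c_h$. By Lemma 4 and (3), it has tier below $k$ and level at most $2(2N)^{3/2}\le N^2$. So its tier is below $j$.

Reaching a centre of tier at least $j$ within these rounds therefore means that the excursion has ended. Apply Lemma 5 to successive blocks of $\rho+j$ rounds. Since $\pi_j\ge\exp(-O((\log\log N)^2))$, with a constant independent of $k_0$, we get

$$\Pr(\text{the outer part outlasts }N\text{ rounds})\le(1-\pi_j)^{\lfloor N/(\rho+j)\rfloor}\le e^{-\sqrt N}. \tag{4}$$

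*Expected length.* If round $i$ is a run, it starts at level at most $2(b+i)^{3/2}$. By Lemma 5, round $i$ has expected length at most $\tau(b+i)^3$. By (4), the outer part has expected length at most

$$\tau\sum_{i=1}^{b}(b+i)^3+\tau\sum_{i>b}(b+i)^3e^{-\sqrt{i-1}}\le\tau b^5.$$

As $U=2^{b/4}$, the episode has expected length at most

$$\frac1a\left(\frac1a+(1-a)^U\tau b^5\right)\le\tau.$$

*Leaks.* Take $N=\sqrt{b_k}=b_{k-1}\ge b$. Then $(b+N)^{3/2}<N^2/4=\log U_k$. By (3), the episode of $h$ cannot leak during the first $N$ rounds. By (4), an outer part leaks with probability at most $e^{-\sqrt N}=\eta_k$. The whole episode leaks with probability at most $a^{-1}(1-a)^U\eta_k\le\eta_k$. □

### A.2 Each Stage Halves the Radius

Fix a goal $t$ and a $\kappa$-sound advice rule, and put $W=\lceil90\kappa^2\rceil$. If program $W$ is not installed, then $D$ is bounded in terms of $\lambda,\epsilon,\kappa$, and the bound $Da^{-D}$ suffices. So assume that it is installed.

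LEMMA 7. *Suppose the agent starts stage $(W,\ell,z)$ with $d(z,t)\le W2^\ell$. With probability at least $1-\ell^{-3/2}$, it completes the stage without a leak, and the output $z'$ satisfies $d(z',t)\le W2^{\ell-1}$.*

PROOF. For a candidate $x$, put $e(x)=d(x,t)/2^\ell+4$. Every vertex $v$ within $3\cdot2^\ell$ of $x$ satisfies

$$(e(x)-7)2^\ell\le d(v,t),\qquad d(v,t)+1\le e(x)2^\ell.$$

Consider the centre of a test hub in the duel $(x,y)$. By Lemma 3, its edges end within $3\cdot2^\ell$ of $x$, and its link ends within $3\cdot2^\ell$ of $y$.

If $e(x)>3\kappa e(y)$, then $e(x)-7>\kappa e(y)$, because $e(y)\ge4$. Soundness then forces the advice at this centre to be the link. Symmetrically, if $e(y)>3\kappa e(x)$, the advice there is never the link.

In the notation of Lemma 2, the event that the episode ends by exit A contains $\mathcal A$ and is contained in $\mathcal A\cup\mathcal O$. So the increment $\mathbf 1[\text{exit A}]-\theta(c_h)$ has conditional mean at least $1/Q$ in the first case, and at most $-1/Q$ in the second. After a leak, define the remaining increments to be $1/Q$ or $-1/Q$ respectively.

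Given the past, each increment lies in a fixed interval of length one. The martingale form of Hoeffding's inequality [14] says that a sum of $m$ such increments deviates from the sum of their conditional means by at least $s$, in a given direction, with probability at most $e^{-2s^2/m}$. Hence the probability that the duel is completed with

$$e(\text{winner})>3\kappa\,e(\text{loser})$$

is at most $e^{-2m_\ell/Q^2}\le\ell^{-2}$.

If $\ell$ is in tier $k$, the stage has at most $k\log\ell$ duels and at most $k\log\ell$ episodes. By Lemma 6, the probability of any such duel or any leak is at most $2k\ell^{-2}\log\ell\le\ell^{-3/2}$. Suppose that neither occurs.

Some $y^*\in N_\ell$ is within $2^\ell$ of $t$. It is a candidate, and $e(y^*)\le5$. The output $z'$ equals $y^*$, beats $y^*$, or beats a candidate that beats $y^*$, since otherwise $y^*$ would have more wins than $z'$. So $e(z')\le45\kappa^2\le W/2$. □

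### A.3 Proof of Theorem 1

Constants may now depend on $\lambda$, $\epsilon$ and $\kappa$.

*Reaching the root.* Levels below tier $K$ are less than $b_K\le\sqrt J$. By Lemmas 5 and 6, the expected time from any vertex to a centre of tier $K$ is at most

$$\pi_K^{-1}(\rho+K)\,\tau J^{3/4}=O(J),$$

because $K\le\log\log J$.

From such a centre, follow episodes until a leak occurs or a gate hub is reached. By (P3), this takes expected time $O(J\log J)$, and a leak has probability at most $3J\log J\cdot\eta_K\le\frac12$. At the gate hub, the next step leads to the root with probability at least $a$. Repeating on failure, we find that the expected time from any vertex to the root is $O(J\log J)$.

*One attempt.* An attempt starts at the root. It fails at the first leak, abort, entry into a program other than $W$, or stage output that violates the conclusion of Lemma 7. Otherwise it continues to the first hub of a stage at level $\ell^*=b_{k(W)}$. This takes $O(J\log J)$ episodes, so its expected time is $O(J\log J)$.

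We bound the probability of getting this far by multiplying conditional probabilities. From any centre, the agent takes exit A in one step with probability at least $a$. It takes exit B in two steps with probability at least $a^2$.

- Program $W$ is selected with probability at least $a^{2W}$.
- The first stage meets the hypothesis of Lemma 7, since $d(z_0,t)\le D<4\cdot2^J$. Each successful stage supplies the hypothesis for the next. The stages contribute a factor of at least $\prod_{\ell\ge b}(1-\ell^{-3/2})>0$.
- The attempt meets at most $\Lambda(W)+1$ gates of tier $K$. It passes each with probability at least $a^2$.
- It meets at most one gate in each tier $k<K$. It passes that gate with probability at least $\max\{a^2,\,1-(1-a^2)^k-k\eta_k\}$. The product of these numbers over all $k\ge k_0$ is positive.

So with probability bounded below by a positive constant, the agent reaches the first hub of a stage $(W,\ell^*,z)$ with $d(z,t)\le W2^{\ell^*}$. It is then within $R=(2W+3)2^{\ell^*}$ of $t$, and $R$ does not depend on $D$. Extend the attempt by $R$ steps. With probability at least $a^R$, the agent follows a shortest path to $t$ during those steps.

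Thus, after any history, returning to the root and making one attempt takes expected time $O(J\log J)$, and visits $t$ with probability at least a positive constant. The expected number of attempts is therefore bounded, and

$$\mathrm E[T]=O(J\log J)=O(\log D\log\log D).\qquad\square$$
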